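# BEYOND SAMPLING: A NEAR-OPTIMAL SKETCH FOR GRAPH AFFINITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *affinity* of two nodes is the probability that they stay connected when edges are kept at a uniformly random rate. The GNN⁺ architecture estimates it from about $\epsilon^{-2}$ random subgraphs, whose components take $\tilde O(n/\epsilon^2)$ bits to record. We ask how much information the affinities of a graph actually hold. We show that $(1\pm\epsilon)$-approximations of all affinities of an $n$-node graph can be stored in $\tilde O(n/\sqrt\epsilon)$ bits, and that this is optimal up to logarithmic factors. For the associated distance, one minus the affinity, the answer is $\tilde\Theta(n/\epsilon)$. The lower bounds come from a recovery theorem: affinities determine the graph, and a graph of maximum degree $d$ can be reconstructed in polynomial time from affinities known to within $\Theta(1/d^2)$, whatever its size. Finally, node embeddings need $\Omega(1/\epsilon)$ bits per node, so the optimal size requires a decoder with access to global information.

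## 1 INTRODUCTION

Many methods for learning on graphs replace the graph by a compact summary from which pairwise quantities can be read off. The GNN⁺ architecture of *Beyond GNNs* (Anonymous) does this for three quantities: shortest path distance, effective resistance, and the affinity of Panigrahy et al. (2012). The first two are well understood as encodings. Each determines an unweighted graph, and the cost of storing each approximately has been studied at length. For affinity, the available summary is the one suggested by the definition: sample many subgraphs and record their components. Its size grows as $\epsilon^{-2}$, the usual Monte Carlo rate. This leaves a basic question: *how much of a graph do its affinities remember at a given precision?*

In this work we show that at precision $1/d^2$ they remember about $d$ edges per node. They identify every graph of degree $d$ exactly. Conversely, the affinities of any graph, however dense, can be stored to this precision in about the space needed for a graph of degree $d$.

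**Model for Sketches.** Graphs are simple and undirected, on a fixed set of $n$ nodes, unless we say otherwise. A degree-$d$ graph has maximum degree at most $d$. We write $G_p$ for the subgraph that keeps each edge of $G$ independently with probability $p$.

**Definition 1** (Affinity; Panigrahy et al., 2012). *Let $A^G_p(u,v)$ be the probability that $u$ and $v$ are connected in $G_p$. Their affinity is $A^G(u,v)=\int_0^1A^G_p(u,v)\,dp$.*

We drop the superscript when $G$ is clear, and write $A(e)$ for a pair $e=\{u,v\}$, which need not be an edge. A *sketch* is a bit string from which a decoder, fixed independently of $G$, produces estimates $\tilde A(u,v)$ for all pairs. The notation $\tilde O$ hides powers of $\log n$.

**Overview of Results.** We determine the optimal sketch size up to logarithmic factors, and the precision needed for recovery up to a constant factor.

**Affinity Sketches.** Our main result concerns two notions of relative error. The second is the more informative one in well connected graphs, where all affinities are close to $1$.

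**Theorem 1** (Informal Theorem). *Storing every $A(u,v)$ to within a factor $1\pm\epsilon$ takes $\tilde\Theta(n/\sqrt\epsilon)$ bits, for small $\epsilon\ge n^{-2}$. Storing every $1-A(u,v)$ to within a factor $1\pm\epsilon$ takes $\tilde\Theta(n/\epsilon)$ bits, for small $\epsilon\ge n^{-1}$. The sketches can be built and decoded in randomized polynomial time.*

The construction stores a random subgraph about $k$ times denser than $G_p$. Its connection probabilities, averaged over nearby rates, have error of order $k^{-1/2}$. We then express this error as the mean of a random variable that is itself of order $k^{-1/2}$. One sample of that variable can be stored for all pairs at once in $\tilde O(n)$ bits, and $k$ samples reduce the error to $1/k$. Only rates $p=O(1/k)$ need this treatment, so the error in $A$ is $O(1/k^2)$.

**Graph Recovery.** The lower bounds rest on the following statement, in which the precision does not depend on $n$.

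**Theorem 2** (Informal Theorem). *Distinct graphs have distinct affinities. A degree-$d$ graph can be recovered exactly, in randomized polynomial time, from any matrix within $1/(4(2d+1)^2)$ of its affinities. The order $1/d^2$ is optimal.*

**Node Embeddings.** The sampling sketch answers a query from the embeddings of the two queried nodes. Our decoder reads the whole sketch, and some such global access is unavoidable.

**Theorem 3** (Informal Theorem). *Node embeddings from which every affinity can be read to within $\epsilon$ need $\Omega(1/\epsilon)$ bits per node.*

## 2 RELATED WORK

Affinity and its sampling sketch are due to Panigrahy et al. (2012). The GNN⁺ implementation uses $O(\log m/\epsilon)$ rates and as many samples per rate, where $m$ is the number of edges. The affinity matrix is a Gram matrix of unit vectors, so it can also be compressed by generic methods. These again give $\tilde O(n/\epsilon^2)$ bits for additive error $\epsilon$, which is optimal for general Gram matrices (Alon & Klartag, 2017). We know of no earlier bound for affinity that improves on this rate.

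For electrical quantities the $\epsilon^{-2}$ barrier has been passed. Following Andoni et al. (2016), Jambulapati & Sidford (2018) gave sketches of size $\tilde O(n/\epsilon)$ for effective resistances, and Chu et al. (2018) gave sparse graphs of that size. These results rely on the Laplacian quadratic form, and no such formula is available for affinity. For a fixed rate, Feng et al. (2026) note that a subgraph with unchanged edge probabilities may need all $\binom n2$ edges to preserve connection probabilities within a constant factor. Our construction borrows the contraction of well connected parts from Benczúr & Karger (1996), the CountSketch of Charikar et al. (2002), and the classical idea of a control variate. The new ingredient is the correction term in Algorithm 1.

Recovering a graph from its effective resistances was studied by Hoskins et al. (2018). Recovering the parameters of a graphical model from its marginals is hard in general (Bresler et al., 2014). The closest precedent for our Lemma 1 is the theorem of Dughmi et al. (2011) that expected matroid rank is concave under Poisson rounding. The sum of squares in our proof is their Hessian, specialized to the graphic matroid. We add a quantitative bound and derive its consequences for recovery and sketching.

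## 3 GRAPH RECOVERY

In this section we prove Theorem 2. Two standard facts will be used throughout. First, the union of $j$ independent copies of $G_\theta$ has edge probability at most $j\theta$. Hence
$$1-A_p(u,v)\le\big(1-A_\theta(u,v)\big)^{\lfloor p/\theta\rfloor}.\tag{1}$$
Second, keep each edge $e$ of a multigraph independently with probability $p_e<1$. Let $B_{uv}$ be the set of edges joining the component of $u$ to the component of $v$, and let $B_{uv}=\emptyset$ if these coincide. These are the absent edges whose addition would connect $u$ to $v$. The formula of Russo (1981) therefore reads
$$(1-p_e)\,\frac{\partial}{\partial p_e}\Pr[u\text{ and }v\text{ are connected}]=\Pr[e\in B_{uv}].\tag{2}$$

We write $G\triangle H$ for the set of pairs that are edges of exactly one of $G$ and $H$.

**Theorem 4.** *Let $1\le d<n$ and $\mu=(2d+1)^{-2}$.*

*(a) Any two degree-$d$ graphs satisfy $\sum_{e\in G\triangle H}|A^G(e)-A^H(e)|\ge\mu\,|G\triangle H|$.*

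*(b) Given a matrix $\tilde A$ with $\|\tilde A-A^G\|_\infty\le\mu/4$ for a degree-$d$ graph $G$, a randomized polynomial time algorithm outputs $G$ with probability at least $1-1/n$.*

*(c) There are distinct degree-$d$ graphs with $\|A^G-A^H\|_\infty=O(1/d^2)$.*

**Fractional Graphs.** The proof interpolates between graphs. Let $c$ be a nonnegative vector indexed by pairs of nodes, and call $\max_u\sum_vc_{uv}$ its degree. Keep each pair $e$ independently with probability $1-e^{-c_e}$, and let $\tau(c)$ be the vector of pairwise connection probabilities. Define
$$A^c=\int_0^\infty e^{-t}\,\tau(tc)\,dt.$$
If $g$ is the indicator vector of the edges of $G$, the substitution $p=1-e^{-t}$ gives $A^g=A^G$.

We need two supporting lemmas. The first is proved in Appendix A. The second is the standard guarantee for online mirror descent in the $\ell_1$ geometry.

**Lemma 1.** *If $c$ and $c'$ have degree at most $d$, then for every $t>0$,*
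$$\langle c-c',\,\tau(tc)-\tau(tc')\rangle\ge t\,e^{-2dt}\,\|c-c'\|_2^2.$$

**Lemma 2** (Nemirovski & Yudin, 1983). *Let $\mathcal K\subset\mathbb R^N$, $N\ge2$, be the intersection of an explicitly given polytope with an $\ell_1$ ball of radius $R$. There is a polynomial time rule that chooses $c_i\in\mathcal K$ from the previous vectors $F_1,\dots,F_{i-1}$ such that, whenever all $\|F_i\|_\infty\le2$,*
$$\sum_{i=1}^T\langle F_i,c_i-g\rangle=O\big(R\sqrt{T\log N}\big)\quad\text{for every }g\in\mathcal K.$$

*Proof of Theorem 4.* Multiply the inequality of Lemma 1 by $e^{-t}$ and integrate. Since $\int_0^\infty te^{-(2d+1)t}dt=\mu$, we get
$$\langle c-c',A^c-A^{c'}\rangle\ge\mu\|c-c'\|_2^2.\tag{3}$$
Taking $c$ and $c'$ to be the indicator vectors of $G$ and $H$ proves (a).

For (b), let $\mathcal D$ be the polytope of vectors with entries in $[0,1]$ and degree at most $d$. Given $c\in\mathcal D$, Hoeffding's inequality shows that $O(\mu^{-2}\log n)$ samples give an estimate $\hat A^c$ with $\|\hat A^c-A^c\|_\infty\le\mu/8$, except with probability $n^{-C}$ for any desired constant $C$. Set
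$$F(c)=\hat A^c-\tilde A+\mu\big(\tfrac12\mathbf 1-c\big),$$
so that $\|F(c)\|_\infty\le2$. The last term is the gradient of the classical integrality penalty $\frac\mu2\sum_ec_e(1-c_e)$. For $g_e\in\{0,1\}$ and $c_e\in[0,1]$ we have
$$(c_e-g_e)^2+\big(\tfrac12-c_e\big)(c_e-g_e)=\big(\tfrac12-g_e\big)(c_e-g_e)=\tfrac12|c_e-g_e|.$$
Together with (3), this gives
$$\langle F(c),c-g\rangle\ge\Big(\frac\mu2-\frac\mu4-\frac\mu8\Big)\|c-g\|_1=\frac\mu8\|c-g\|_1.\tag{4}$$

Suppose we know an $\ell_1$ ball of radius $R$ that contains $g$. Apply Lemma 2 to its intersection with $\mathcal D$, using $F_i=F(c_i)$. By (4) and convexity, the average $\bar c$ of the iterates satisfies
$$\|\bar c-g\|_1=O\big(R\mu^{-1}\sqrt{\log n/T}\big).$$
Thus $T=O(d^4\log n)$ steps halve the radius. We start from the ball of radius $n^2$ around $0$. After $O(\log n)$ halvings the radius is below $1/2$, and rounding the center gives $g$. A union bound covers all the estimates used.

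For (c), we may assume $d$ is large. Let $G$ be a clique on $d+1$ nodes, padded with isolated nodes, and let $H$ be $G$ without one edge $xy$. This edge matters only if it is kept and its ends are otherwise disconnected. Hence
$$\|A^G-A^H\|_\infty\le\int_0^1p\,\big(1-A^H_p(x,y)\big)\,dp.$$
At rate $2/d$ the clique has a giant component (Erdős & Rényi, 1960). By symmetry, and since deleting $xy$ costs at most $2/d$, we have $A^H_{2/d}(x,y)\ge\eta$ for a constant $\eta>0$. By (1), the integral is at most $\int_0^1p(1-\eta)^{\lfloor pd/2\rfloor}dp=O(1/d^2)$. $\square$

*Beyond GNNs* also considers a weighted affinity $A_w$, in which each edge is kept with its own probability $w_e$. This is $\tau(c)$ for $c_e=-\ln(1-w_e)$. Lemma 1 therefore shows that $A_w$ determines $w$ whenever all the probabilities are below $1$.

## 4 AFFINITY SKETCHES

We now prove Theorem 1, which follows from Theorems 5 and 6 by taking $k$ of order $\epsilon^{-1/2}$ or $\epsilon^{-1}$. We begin with the lower bound. It places no restriction on running time.

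**Theorem 5.** *Let $7000\le k\le n$. A sketch with error at most $1/k^2$ on every pair needs $\Omega(nk\log(2n/k))$ bits for some graph. The same holds for a sketch with error at most $(1-A(u,v))/k$ on every pair.*

*Proof.* Define a family $\mathcal F(d,r)$ as follows. Take $d$ left groups and $d$ right groups of $r$ nodes each, and join every left group to every right group by an arbitrary perfect matching. These graphs are $d$-regular and have $M=d^2r$ edges. There are $(r!)^{d^2}\ge r^{M/2}$ of them. Choose $d=\lfloor k/7000\rfloor$ and $r=\lfloor n/(2d)\rfloor$, and pad with isolated nodes. Then $M\ge nd/4$ and $r\ge3500$.

In the first case $2/k^2<\mu$, so by Theorem 4(a) all members of the family have different sketches.

For the second case, let $\kappa(p)$ be the expected number of components of $G_p$. Then $-\kappa'(p)$ is the sum, over edges $e$, of the probability that the ends of $e$ are disconnected in $G_p-e$. This is at least $\sum_{e\in G}(1-A_p(e))$. Integrating gives
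$$\sum_{e\in G}\big(1-A^G(e)\big)\le n.\tag{5}$$
Suppose $G$ and $H$ in the family have the same sketch. Then $1-A^G(e)$ and $1-A^H(e)$ are within a factor $2$ of each other, and they differ by at most $3/k$ times the smaller of the two. Theorem 4(a) and (5) give $\mu|G\triangle H|\le6n/k$, so
$$|G\triangle H|\le54d^2n/k<M/32.$$
A member of the family is specified by $M$ choices, one neighbor for each left node in each right group. The number of members that differ from $G$ in at most $M/32$ choices is at most $(32er)^{M/32}\le r^{M/16}$.

In both cases there are at least $r^{7M/16}$ distinct sketches, and $M\log r=\Omega(nk\log(2n/k))$. $\square$

**Matching the Lower Bounds.** A single sketch attains both bounds up to logarithmic factors.

**Theorem 6.** *For every integer $1\le k\le n$, every graph has a sketch of $O(nk\log^4n)$ bits such that, for all $u\ne v$,*
$$|\tilde A(u,v)-A(u,v)|\le\min\Big\{\frac{A(u,v)}{k^2},\ \frac{1-A(u,v)}{k}\Big\}.$$
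*Encoding and decoding take randomized polynomial time and succeed with probability at least $1-1/n$.*

We split the range of $p$ into windows $[\theta,2\theta]$. In each window we contract the parts of $G$ that are almost certainly connected. For large $\theta$ the result is small enough to store. For small $\theta$ we apply the following module to it.

The module uses CountSketch (Charikar et al., 2002). For a vector $x\in\mathbb R^N$, this consists of $b$ counters, each a signed sum of coordinates, and a seed of $O(\log(Nb))$ bits. It gives an unbiased estimate of each coordinate with variance at most $\|x\|_2^2/b$.

---

**Algorithm 1** Window module

**Input:** a multigraph $\Gamma$ with $m\ge1$ edges, and $\theta\le1/(4k)$. Set $q=4k\theta$.

1. Keep each edge independently with probability $q$, and store the resulting graph $H$. Let $Y_e$ be the indicator that $e$ was kept.
2. For $i=1,\dots,k$, independently given $H$:
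   - Draw $p\in[\theta,2\theta]$ and $s\in[0,1]$ uniformly and independently. For each edge of $\Gamma$ set
   $$p_e=p\Big(s+(1-s)\frac{Y_e}{q}\Big),\qquad z_e=\frac{p\,(1-Y_e/q)}{1-p_e}.$$
   - Form $\omega_i$ by keeping each edge $e$ independently with probability $p_e$. Store the component of every node.
   - For each pair of distinct components $C,C'$, let $x_{\{C,C'\}}$ be the sum of $z_e$ over the edges of $\Gamma$ between them. Store a CountSketch of $x$ with $\lceil\theta m\rceil$ counters.

**Query** $(u,v)$: Let $Z_i=0$ if $u$ and $v$ are connected in $\omega_i$. Otherwise let $Z_i$ be the estimate of the coordinate of $x$ given by their two components. Return
$$\hat a(u,v)=\frac1\theta\int_\theta^{2\theta}A^H_{p/q}(u,v)\,dp+\frac1k\sum_{i=1}^kZ_i.$$

---

The analysis uses two lemmas, both proved in Appendix B.

**Lemma 3.** *For $0<\theta\le1/2$, one can find in polynomial time a partition of the nodes with the following properties. Contracting the parts and deleting loops gives a multigraph $G^\theta$ with at most $12n\ln n/\theta$ edges. For all $p\ge\theta$ and all $u,v$,*
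$$A^G_p(u,v)\le A^{G^\theta}_p(u,v)\le A^G_p(u,v)+n^{-5}.$$

**Lemma 4.** *On a multigraph with at most $n$ nodes, Algorithm 1 stores $O(k(n+\theta m))$ numbers in expectation. Its output satisfies*
$$\mathbb E\,\hat a(u,v)=\frac1\theta\int_\theta^{2\theta}A^\Gamma_p(u,v)\,dp,\qquad\operatorname{Var}\hat a(u,v)\le\frac{8}{k^2}\big(1-A^\Gamma_\theta(u,v)\big).$$

*Proof of Theorem 6.* It suffices to prove the error bound up to a constant factor for $8\le k\le n$. We can then replace $k$ by a large constant multiple, and store the adjacency matrix if that multiple exceeds $n$.

We store the components of $G$ and answer $0$ for disconnected pairs. Fix a connected pair $u\neq v$ and omit it from the notation. A path between them survives with probability at least $p^{n-1}$, and $u$ is isolated with probability at least $(1-p)^{n-1}$. Hence $1/n\le A\le1-1/n$. The permitted error is therefore at least $n^{-3}$, and errors of order $n^{-5}$ are harmless.

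*Construction.* Let $\theta$ range over $2^{-j}$ for $1\le j\le\lceil5\log_2n\rceil$, and put $a_\theta=\theta^{-1}\int_\theta^{2\theta}A_p^{G^\theta}dp$. By Lemma 3,
$$\Big|A-\sum_\theta\theta a_\theta\Big|\le2n^{-5}.$$
For each $\theta$ we store the partition. If $\theta>1/(4k)$, we store $G^\theta$, which has $O(nk\log n)$ edges. Otherwise we run Algorithm 1 on $G^\theta$, independently for each $\theta$, and call its output $\hat a_\theta$. (If $G^\theta$ has no edges, then $a_\theta$ is known exactly.) Define
$$A^+=\sum_{\theta>1/(4k)}\theta a_\theta,\qquad\hat A=A^++\sum_{\theta\le1/(4k)}\theta\,\hat a_\theta.$$

*Variance.* By Lemmas 3 and 4, $|\mathbb E\hat A-A|\le2n^{-5}$ and
$$\operatorname{Var}\hat A\le\frac{8S}{k^2},\qquad\text{where }S=\sum_{\theta\le1/(4k)}\theta^2\big(1-A^G_\theta\big).$$
Summing the geometric series gives $S=O(k^{-2})$. For a second bound, write $\delta=1-A$. The function $1-A_p$ is nonincreasing and has integral $\delta$, so $1-A_{2\delta}\le1/2$ whenever $2\delta\le1$. By (1), $1-A_\theta\le2^{-\lfloor\theta/(2\delta)\rfloor}$ for every $\theta$. Summing over powers of two gives $S=O(\delta^2)$.

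Take the median of $O(\log n)$ independent copies of $\hat A$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-n^{-2}$ its error on every pair is
$$O\big(\min\{k^{-2},\,(1-A)/k\}\big).\tag{6}$$

*Small affinities.* If $A^+>1/8$, the decoder returns this median. In this case $A\ge1/9$, so (6) is the required bound.

If $A^+\le1/8$, the decoder returns $A^+$. Let $\theta_0$ be the power of two in $(1/(4k),1/(2k)]$. Then
$$|A-A^+|\le\theta_0A_{\theta_0}+n^{-5}.$$
In particular $A\le1/4$, and so $A_{1/2}\le2A\le1/2$. By (1), $1-A_{1/2}\le\exp(-A_{\theta_0}/(2\theta_0))$. Therefore
$$A_{\theta_0}\le-2\theta_0\ln(1-A_{1/2})\le4\theta_0A_{1/2}\le8\theta_0A.$$
The error is at most $2A/k^2+n^{-5}$. Since $A\le1/4$, this is again the required bound.

*Size and time.* There are $O(\log n)$ copies and $O(\log n)$ windows, and each window stores $O(nk\log n)$ numbers in expectation. Since $|z_e|\le1$, the counters have magnitude at most $n^2$. Rounding them to multiples of $n^{-5}$ leaves $O(\log n)$ bits per number. We restart the encoder if the size exceeds twice this bound on its expectation, which at most doubles the failure probability. Each integral needed by the decoder is the probability of a connection event in a stored graph. Polynomially many samples estimate all of them to within $n^{-5}$ with probability at least $1-n^{-2}$. $\square$

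## 5 NODE EMBEDDINGS

An *embedding scheme* assigns $b$ bits to each node, and estimates $A(u,v)$ by a fixed function of the strings at $u$ and $v$. The sampling sketch is such a scheme, with $b=O(\epsilon^{-2}\log^2n)$ for additive error $\epsilon$. Theorem 6 uses only $\tilde O(\epsilon^{-1/2})$ bits per node on average. We show that no embedding scheme matches this dependence on $\epsilon$.

**Theorem 7.** *Let $\epsilon$ be sufficiently small and $n\ge\epsilon^{-3}$. Every embedding scheme with additive error $\epsilon$ on all $n$-node graphs has $b=\Omega(1/\epsilon)$.*

*Proof.* Let $d$ be the largest integer with $256\,d\ell<1/\epsilon$, where $\ell=\lceil\log_2d\rceil$. For $G\in\mathcal F(d,d)$, form $G'$ by replacing each edge with a path of length $\ell$. This graph has at most $d^3\ell\le n$ nodes, and we pad it with isolated nodes. For a pair $e$ of original nodes,
$$A^{G'}(e)=\int_0^1A^G_{p^\ell}(e)\,dp.$$

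Take distinct $G,H\in\mathcal F(d,d)$ with indicator vectors $g,h$. Lemma 1 with $\rho=1-e^{-t}\le t$ gives
$$\langle g-h,A^G_\rho-A^H_\rho\rangle\ge\rho(1-\rho)^{2d}\,|G\triangle H|.$$
The coefficient is always nonnegative, and it is at least $1/(32d)$ for $\rho\in[1/(2d),1/d]$. The values of $p$ with $p^\ell$ in this interval have measure $d^{-1/\ell}(1-2^{-1/\ell})\ge1/(4\ell)$. Integrating over $p$, we find a pair of original nodes whose affinities in $G'$ and $H'$ differ by at least $1/(128d\ell)>2\epsilon$.

The strings at the $2d^2$ original nodes therefore determine $G$. Hence $2d^2b\ge d^2\log_2(d!)$, and $b=\Omega(d\log d)=\Omega(1/\epsilon)$. $\square$

We leave open the optimal embedding size, which lies between $\Omega(1/\epsilon)$ and $\tilde O(1/\epsilon^2)$. We also do not know whether the sketch of Theorem 6 can be replaced by a single weighted graph of comparable size.

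## REFERENCES

- Noga Alon and Bo'az Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- Alexandr Andoni, Jiecao Chen, Robert Krauthgamer, Bo Qin, David P. Woodruff, and Qin Zhang. On sketching quadratic forms. *ITCS*, 2016.
- Anonymous. Beyond GNNs: A sample-efficient architecture for graph problems. Manuscript.
- András A. Benczúr and David R. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.
- Guy Bresler, David Gamarnik, and Devavrat Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.
- Moses Charikar, Kevin Chen, and Martin Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Timothy Chu, Yu Gao, Richard Peng, Sushant Sachdeva, Saurabh Sawlani, and Junxing Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.
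- Shaddin Dughmi, Tim Roughgarden, and Qiqi Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*, 2011.
- Paul Erdős and Alfréd Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5:17–61, 1960.
- Weiming Feng, Yucheng Fu, and Heng Guo. Approximating two-terminal network reliability. *arXiv:2608.02523*, 2026.
- Jeremy Hoskins, Cameron Musco, Christopher Musco, and Charalampos Tsourakakis. Inferring networks from random walk-based node similarities. *NeurIPS*, 2018.
- Arun Jambulapati and Aaron Sidford. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. *SODA*, 2018.
- David R. Karger and Clifford Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43:601–640, 1996.
- Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
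- Rina Panigrahy, Marc Najork, and Yinglian Xie. How user behavior is related to social affinity. *WSDM*, 2012.
- Lucio Russo. On the critical percolation probabilities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 56:229–237, 1981.

## A GRAPH RECOVERY

*Proof of Lemma 1.* Put $\sigma=c-c'$ and $c_s=c'+s\sigma$ for $s\in[0,1]$. Each $c_s$ is nonnegative and has degree at most $d$. Apply (2) to the complete graph with $p_f=1-\exp(-t(c_s)_f)$. Since $dp_f/ds=t\sigma_f(1-p_f)$,
$$\frac{d}{ds}\langle\sigma,\tau(tc_s)\rangle=t\sum_{e,f}\sigma_e\sigma_f\Pr[f\in B_e].$$
We have $f\in B_e$ exactly when $e$ and $f$ join the same two distinct components. The right side therefore equals
$$t\;\mathbb E\sum_{\{C,C'\}}\Big(\sum_{x\in C,\,y\in C'}\sigma_{xy}\Big)^2,$$
where the outer sum is over unordered pairs of distinct components.

Keep only the terms in which $C$ and $C'$ are single nodes. Two given nodes are both isolated with probability at least $e^{-2dt}$. The derivative is thus at least $te^{-2dt}\|\sigma\|_2^2$, and integrating over $s$ proves the lemma. $\square$

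## B AFFINITY SKETCHES

*Proof of Lemma 3.* Let $\lambda=12\ln n/\theta$. Start with a single part. As long as some part induces a graph with a cut of fewer than $\lambda$ edges, split it along that cut. There are at most $n-1$ splits, so at most $\lambda n$ edges join different parts.

Each final part is a single node or induces a graph with minimum cut $\lambda'\ge\lambda$. For every integer $j\ge1$, such a graph has at most $n^{2j}$ cuts of size at most $j\lambda'$ (Karger & Stein, 1996). For $p\ge\theta$, the probability that the part is not internally connected in $G_p$ is therefore at most
$$\sum_{j\ge1}n^{2(j+1)}e^{-\theta j\lambda}\le2n^{-8}.$$
So all parts are internally connected with probability at least $1-n^{-5}$. On this event, contraction changes no connection. In all cases, it can only add connections. $\square$

*Proof of Lemma 4.* The graph $H$ has $qm=4k\theta m$ edges in expectation. Each of the $k$ rounds stores at most $n$ component names, $\lceil\theta m\rceil$ counters and a seed. This gives the size bound. Note also that $q\le1$, and that both $p$ and $p_e$ are at most $p/q\le1/2$.

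*Mean.* Fix $H$ and $p$. At $s=1$ the sampled graph is distributed as $\Gamma_p$, and at $s=0$ it is distributed as $H_{p/q}$. Moreover $dp_e/ds=(1-p_e)z_e$. Put $W=\sum_{e\in B_{uv}}z_e$. Then (2) gives
$$A^\Gamma_p(u,v)-A^H_{p/q}(u,v)=\int_0^1\mathbb E[W\mid H,p,s]\,ds.\tag{7}$$
If $u$ and $v$ are connected, then $W=0=Z_i$. Otherwise $W$ is the coordinate of $x$ of which $Z_i$ is an unbiased estimate. Averaging (7) over $p$, we obtain
$$\mathbb E[\hat a(u,v)\mid H]=\frac1\theta\int_\theta^{2\theta}A_p^\Gamma(u,v)\,dp.$$
This does not depend on $H$. Given $H$, the $Z_i$ are independent and identically distributed. Hence
$$\operatorname{Var}\hat a(u,v)=\tfrac1k\,\mathbb E\operatorname{Var}(Z_1\mid H)\le\tfrac1k\,\mathbb EZ_1^2.\tag{8}$$

*Second moment.* We now reverse the order of conditioning, revealing $\omega=\omega_1$ first and keeping $H$ random. Given $p$ and $s$, the pairs $(Y_e,\mathbf 1[e\in\omega])$ are independent across edges, and $\mathbb Ep_e=p$. So $\omega$ is distributed exactly as $\Gamma_p$.

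Given $p$, $s$ and $\omega$, the variables $z_e$ remain independent. For an edge $e\notin\omega$, Bayes' rule gives
$$\mathbb E[z_e\mid p,s,\omega]=\frac{\mathbb E[(1-p_e)z_e]}{1-p}=\frac{p\;\mathbb E[1-Y_e/q]}{1-p}=0,$$
$$\mathbb E[z_e^2\mid p,s,\omega]=\frac{p^2}{1-p}\,\mathbb E\,\frac{(1-Y_e/q)^2}{1-p_e}\le\frac{4p^2}{q}\le\frac{4\theta}{k}.$$
The expectations on the right are over $Y_e$ alone. Every edge between distinct components is absent from $\omega$. The cross terms therefore vanish, and
$$\mathbb E[W^2\mid p,s,\omega]\le\frac{4\theta}{k}|B_{uv}|,\qquad\mathbb E\big[\|x\|_2^2\mid p,s,\omega\big]\le\frac{4\theta m}{k}.\tag{9}$$

Summing (2) over the edges gives $\mathbb E[\,|B_{uv}|\mid p\,]\le\frac{d}{dp}A^\Gamma_p(u,v)$. Since $p$ is uniform on $[\theta,2\theta]$, the first bound in (9) yields
$$\mathbb EW^2\le\frac4k\big(A^\Gamma_{2\theta}(u,v)-A^\Gamma_\theta(u,v)\big)\le\frac4k\big(1-A^\Gamma_\theta(u,v)\big).$$

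CountSketch contributes variance at most $\|x\|_2^2/\lceil\theta m\rceil$, and only when $u$ and $v$ are disconnected in $\omega$. That event is determined by $\omega$ and has probability at most $1-A_\theta^\Gamma(u,v)$. The second bound in (9) yields
$$\mathbb E(Z_1-W)^2\le\frac4k\big(1-A^\Gamma_\theta(u,v)\big).$$

Since $Z_1$ is conditionally unbiased for $W$, we have
$$\mathbb EZ_1^2=\mathbb EW^2+\mathbb E(Z_1-W)^2\le\frac8k\big(1-A^\Gamma_\theta(u,v)\big).$$
Substituting into (8) completes the proof. $\square$
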